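# Lower Envelopes of Algebraic Functions of Fixed Degree Have $n2^{O(\alpha(n))}$ Pieces: Applications to Dynamic Programs with a Single Indicator of the Future

Claude

*Autonomous unpublished manuscript*

Forward algorithms that detect minimal forecast horizons maintain the lower envelope of the costs of all candidate decisions. The size of such an envelope is customarily bounded by the length of a Davenport-Schinzel sequence. We show that the lower envelope of $n$ algebraic arcs of any fixed degree has at most $n2^{O(\alpha(n))}$ pieces. Here $\alpha$ is the inverse Ackermann function, and the implied constant depends on the degree. The longest Davenport-Schinzel sequences of order six or more therefore cannot be realized by algebraic functions of bounded degree. Conversely, for every fixed $t$ we construct $n$ polynomials of degree $2t+2$ whose envelope has at least $c_t\,n2^{t\alpha(n)}$ pieces, with $c_t>0$. The worst case is thus exponential in $\alpha(n)$, with a base that grows without bound with the degree. Both results carry over to lot-sizing without backlogging, under linear holding costs and piecewise algebraic concave order costs of bounded complexity.

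(*Lower Envelopes; Davenport-Schinzel Sequences; Minimal Forecast Horizons; Lot-sizing*)

## 1. Introduction

Federgruen and Tzur (1995) study dynamic programs in which the choice between two predecessors of a future node depends on that node through one number, its indicator. Their algorithm GENFOR keeps a list of the best predecessors for all values of the indicator. Forecast horizons are read off this list, and its length governs the running time. The list describes a lower envelope. If any two of the $n$ functions involved cross at most $R$ times, its length is at most $\lambda_R(n)$, the maximum length of a Davenport-Schinzel sequence of order $R$. Polynomial and rational costs are among their main examples. How long can the list really be for such costs?

The combinatorial bound is well understood, through the work of Davenport and Schinzel (1965), Szemerédi (1974), Hart and Sharir (1986), Agarwal et al. (1989), Nivasch (2010) and Pettie (2015). The functions $\lambda_3,\lambda_4,\lambda_5$ have the orders $n\alpha(n)$, $n2^{\alpha(n)}$ and $n\alpha(n)2^{\alpha(n)}$. For $R\ge6$,

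$$\lambda_R(n)=n\,2^{(1+o(1))\alpha(n)^t/t!},\qquad t=\lfloor (R-2)/2\rfloor .$$

These bounds are attained by functions tailored to the sequences. Whether polynomials or polynomial segments attain them is a long-standing question; see Sharir and Agarwal (1995) and Pettie (2015, §8). Wiernik and Sharir (1988) obtained order $n\alpha(n)$ with line segments, and Shor obtained the same order with quartics (see Sharir and Agarwal 1995). Nivasch (2015) found geometric obstructions for segments with endpoints on a parabola. To our knowledge, the literature has no larger lower bound for algebraic functions, and no general upper bound below the combinatorial one.

We prove two results.

- The lower envelope of $n$ algebraic arcs of degree at most $q$ has at most $n2^{C_q\alpha(n)}$ pieces (§2). The arcs need not belong to a common linear space. Rational functions with arbitrary poles and functions with branch points are included.
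- For every $t\ge1$, polynomials of degree $2t+2$ can produce $c_t\,n2^{t\alpha(n)}$ pieces (§3). For $t=2$ this already outgrows $\lambda_5(n)$.

Thus no higher power of $\alpha(n)$ occurs in the exponent, while every multiple of $\alpha(n)$ is reached. We do not determine the best constant $C_q$. The results concern orders of growth, as $\alpha(n)$ is a small number for any practical $n$. In §4 we apply them to lot-sizing, and in §5 to two other problems.

The upper bound rests on a *contact number* for two functions, which counts their crossings together with certain crossings that nearly take place. If many functions have high contact with a visible function at separate places, then two of them have high contact with each other. Contact therefore cannot decay in the recursion used to analyze Davenport-Schinzel sequences. A large gain in length at one level of this recursion forces contact to rise, and this can happen only boundedly often.

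Several tools are borrowed. The hierarchy of blocks comes from Hart and Sharir (1986) and Agarwal et al. (1989). Counting symbols of prescribed multiplicity follows Nivasch (2010), and tracing a symbol through a tree follows Pettie (2015). The double induction of §3 follows the combinatorial constructions of Agarwal et al. and Nivasch. Placing small copies along larger curves is the method of Wiernik, Sharir and Shor.

## 2. Dynamic Programs with Algebraic Difference Functions

Let $F(l,t)$ be the least cost of reaching node $t$ with $l$ as its predecessor. The program has a single indicator $X$ if $F(k,t)-F(l,t)=\delta_{k,l}(X(t))$, where $\delta_{k,l}$ is known at node $l$. Put $\varphi_0=0$ and $\varphi_l=-\delta_{0,l}$. Among the nodes $0,\dots,j$, the best predecessor of a future node with indicator $x$ minimizes $\varphi_l(x)$. The list $\Omega(j)$ records the minimizers on successive intervals of $x$, with ties going to the smallest index.

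DEFINITION 1. An *arc* of degree at most $q$ is a real analytic function $a$ on an open interval that satisfies $G(x,a(x))=0$ for an irreducible real polynomial $G(x,y)$ of degree at most $q$. Its *singular points* are the complex zeros of the resultant of $G$ and $\partial G/\partial y$ with respect to $y$.

Given a finite family of arcs, a *token* of $a$ is a point, other than an endpoint of an arc, where $a$ is defined and lies strictly below all other arcs defined there. The *size of the envelope* is the greatest length of an increasing sequence of tokens in which consecutive tokens belong to different arcs.

CONDITION (A). For some fixed $q$, each $\varphi_l$ consists, apart from finitely many points, of at most $q$ arcs of degree at most $q$.

Let $A_1(j)=2j$. For $k\ge2$ let $A_k(0)=1$ and $A_k(j)=A_{k-1}(A_k(j-1))$. Put $\alpha(n)=\min\{k:A_k(3)\ge n\}$. Other usual definitions differ from this one by a bounded amount.

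In this section all constants depend only on $q$. Two large constants $N$ and $M$ are fixed in the Appendix. In particular, $N$ bounds the number of singular points of an arc, and the number of zeros of a difference of two arcs that is not identically zero. Put $p=q!$ and $\eta=2^{-N-2}$.

### 2.1. Contact Numbers

Take a real center $c$ and one of the coordinates $s=\pm(x-c)$. An annulus $r<|x-c|<r'$ in the complex plane is *clean* for arcs $a,b$ if it contains none of their singular points and its *segment* $\{r<s<r'\}$ lies in both domains. Continuation around the annulus permutes at most $q$ branches of each arc. On the segment we therefore have a convergent expansion with real coefficients,

$$a-b=\sum_{j\in\mathbb Z/p}w_js^j ,$$

where $\mathbb Z/p$ denotes the set of multiples of $1/p$. For any such series, call an exponent $k$ *$\epsilon$-significant on* $[\rho,\rho']$ if $w_k\ne0$ and

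$$\sum_{j>k}|w_j|\,\rho^{\,j-k}+\sum_{j<k}|w_j|\,\rho'^{\,j-k}\le\epsilon|w_k|. \tag{1}$$

Thus $k$ dominates the higher exponents at $\rho$ and the lower ones at $\rho'$. It need not dominate both at any one point. Enlarging the interval preserves (1).

DEFINITION 2. A *chain* of length $d\ge1$ for $a,b$ consists of a clean annulus $\rho/M<|x-c|<M\rho'$, with $0<\rho<\rho'$, and exponents $k_0<\dots<k_d$ in $[-2N,2N]$. These exponents must be $\eta$-significant on $[\rho,\rho']$, and their coefficients must alternate in sign.

Let $I$ be an open interval in both domains. The *contact number* $v(a,b;I)$ is the largest of the following:

- the number of zeros of $a-b$ in $I$;
- the length of a chain with segment in $I$, plus the number of zeros of $a-b$ in $I$ outside that segment.

If $a=b$ on $I$, put $v(a,b;I)=0$. A set of arcs is *$e$-tame on $I$* if all are defined on $I$ and any two have contact number at most $e$ there.

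Fix an even integer $S\ge4Np+N+3$. Then $v\le S$. If $Q\subseteq I$ and $a\not\equiv b$, then

$$v(a,b;I)\ge v(a,b;Q)+\#\{\text{zeros of }a-b\text{ in }I\setminus Q\}. \tag{2}$$

Also, an alternating sequence of tokens of two arcs has length at most $N+3\le S$, since all but its first and last terms lie in both domains.

The first lemma says that contact can be read off the expansion about any suitable center. Its proof is in the Appendix.

LEMMA 1. *There is a constant $H>M$ with the following property. Let $r<|x-c|<r'$ be clean for $a,b$, and let $I=\{y<s<z\}$ with $Hr\le y$ and $Hz\le r'$. Suppose that $a-b$ is positive at both ends of $I$, and that $v(a,b;I)>e$ for an even $e\ge0$. Then the expansion of $a-b$ has $e+3$ exponents in $[-2N,2N]$ that are $(\eta/3)$-significant on $[y/H,Hz]$ and whose coefficients alternate in sign.*

Call a set $\Sigma\subset\mathbb C$ *$k$-sparse* on a bounded interval $I$ if the following holds for every $c\in I$: the distances $|\zeta-c|$, $\zeta\in\Sigma$, that lie in $(0,|I|)$ occupy at most $k$ of the dyadic ranges $[2^i,2^{i+1})$. This property passes to subintervals.

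LEMMA 2. *There is a constant $L_0$ with the following property. Let $e$ be even. Let $Z$ be $e$-tame on $I$, and let the set of all its singular points be $20$-sparse on $I$. Let an arc $u$ have a token in each of the disjoint open intervals $Q_1<\dots<Q_m$ in $I$. Then $Z\cup\{u\}$ is $e$-tame on all but at most $L_0$ of the $Q_i$.*

PROOF. Let $x_i\in Q_i$ be a token of $u$. For $1<i<m$, the arc $u$ is defined on the *window* $(x_{i-1},x_{i+1})$, which contains $Q_i$. If the conclusion fails at such an $i$, some $a\in Z$ has contact number above $e$ with $u$ on the window. Moreover $a-u$ is positive at both ends. Suppose that there are very many failures. Keeping every second one makes the windows disjoint.

*We first separate the windows in scale.* Consider the points $x_i$ of the remaining failures. Bisect their convex hull, keep a closed half that contains at least half of them, and record the extreme point at the opposite end. Repeat until one point $c$ remains. The distances from the recorded points to $c$ fall by a factor of at least two every two steps. We can therefore select as many recorded points as we please, all on one side of $c$, whose distances from $c$ have successive ratios at least $H^2$.

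Below $|I|$, the distances from $c$ to the singular points of $Z\cup\{u\}$ occupy at most $20+N$ dyadic ranges. Hence there is a long run of consecutive selected distances $s_1<\dots<s_g$ such that the annulus $s_1<|x-c|<s_g$ is clean for all these arcs. The window of $s_i$ lies between $s_{i-1}$ and $s_{i+1}$. Taking $i=3,6,9,\dots\le g-2$, we obtain windows $(y_\ell,z_\ell)$ that are separated from each other, and from $s_1$ and $s_g$, by factors of at least $H^2$.

*We now compare two windows.* Apply Lemma 1 to the difference $a_\ell-u$ belonging to each window. There are boundedly many possible lists of exponents and signs, so two windows $\ell<\ell'$ yield the same list. Let $w$ and $w'$ denote their coefficients. For consecutive exponents $k<k'$ in the list, (1) gives

$$\Big|\frac{w_{k'}}{w_k}\Big|\ge\frac3\eta(Hz_\ell)^{k-k'},\qquad \Big|\frac{w'_{k'}}{w'_k}\Big|\le\frac\eta3\,(y_{\ell'}/H)^{k-k'}.$$

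So $|w_k/w'_k|$ grows by a factor of at least $9$ at each step of the list. We can therefore omit one exponent so that this ratio is below $1/2$ before it and above $2$ after it.

For the other $e+2$ exponents, $|w_k-w'_k|\ge(|w_k|+|w'_k|)/3$. They are thus $\eta$-significant for $a_\ell-a_{\ell'}$ on $[y_\ell/H,Hz_{\ell'}]$. The sign of $w_k-w'_k$ is opposite to that of $w_k$ before the omitted exponent, and equal to it afterwards. These signs alternate, also across the omission. We have found a chain of length $e+1$ for two arcs of $Z$, with segment in $I$. This contradicts tameness. □

### 2.2. Selecting Tame Sets

To apply Lemma 2 we must keep the singular points sparse. The counting argument in the next lemma is of the kind familiar from well-separated decompositions (Callahan and Kosaraju 1995).

LEMMA 3. *Let $E\subset\mathbb R$ be finite and nonempty.*

*(a) There is a set $E'\supseteq E$ with $|E'|\le91|E|$ such that $E$ is $6$-sparse on each bounded component of $\mathbb R\setminus E'$.*

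*(b) Call a bounded component $Q$ of $\mathbb R\setminus E$ exposed to $\zeta\in\mathbb C$ if $\operatorname{dist}(\zeta,Q)<\min\{|Q|,\,2\operatorname{dist}(\zeta,E)\}$. At most five components are exposed to $\zeta$.*

PROOF. (a) Let $y<z$ be consecutive points of $E$. Call an integer $i$ *active* at $y$ if $2^i\le z-y$ and $y-y'\in[2^i,2^{i+1})$ for some $y'\in E$. Add the point $y+2^i$ for each active $i$. Do the same at $z$, in mirror image.

Let $c$ lie in a resulting component $Q\subseteq(y,z)$. Let $y'\in E$ satisfy $y'<y$ and $c-y'<|Q|$. Then $y-y'\in[2^i,2^{i+1})$ for an active $i$. Since $2^i<|Q|$, the point $y+2^i$ lies to the left of $Q$. Hence $c-y\le c-y'\le3(c-y)$. The points of $E$ on each side thus occupy at most three dyadic ranges.

To count the added points, put $E_i=E$ for very negative $i$. Let $E_{i+1}$ be a maximal subset of $E_i$ whose points are at least $2^{i+1}$ apart. Every point of $E$ is at distance less than $2^{i+1}$ from $E_i$.

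If $y'$ makes $i$ active at $y$, the points of $E_{i-3}$ nearest to $y$ and $y'$ are distinct and less than $2^{i+2}$ apart. One of them is not in $E_{i+2}$, and we charge $(y,i)$ to it. A point is charged for at most five values of $i$. For each $i$ it is charged at most nine times, because the points $y$ concerned are at least $2^i$ apart and within $2^{i+2}$ of it. Each of the two directions therefore adds at most $45|E|$ points.

(b) Put $\delta=\operatorname{dist}(\zeta,E)$. An exposed component that does not contain $\operatorname{Re}\zeta$ has length above $\delta$ and comes within $2\delta$ of $\operatorname{Re}\zeta$. There are at most two such components on each side. □

DEFINITION 3. A *configuration* consists of $m\ge1$ disjoint bounded open intervals, called *blocks*, a set of arcs, and a set of *incidences* $(a,B)$. For each incidence, $a$ is defined on $B$ and has one designated token in $B$.

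Its *order* is the greatest length of an alternating sequence of designated tokens of two arcs, or zero if there are fewer than two arcs. Let $\Theta_e$ be the sum, over all blocks $B$, of the largest size of a set of arcs incident to $B$ that is $e$-tame on $B$.

Two arcs incident to the same block cross in it, so $\Theta_0\le m$. At the other extreme, $\Theta_S$ is the number of incidences. Within a configuration, "token" will mean designated token.

Given integers $1=w_0<w_1<\dots<w_h$ with $w_{h-1}\le m\le w_h$, we build a tree. Its *vertices* are runs of consecutive blocks, each identified with the smallest open interval that contains it. The root has height $h$ and contains all blocks.

Let $E(j)$ be the set of endpoints of the vertices of height $j$. To obtain the vertices of height $j-1$, break these runs after every $w_{j-1}$-th block, and at every point of the set $E(j)'$ given by Lemma 3(a). If such a point lies inside a block, break on both sides of that block.

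A vertex of height $j$ has at most $w_j$ blocks. If $j<h$ and the vertex has more than one block, then $E(j+1)$ is $6$-sparse on it. The number $n_j$ of vertices of height $j$ satisfies $n_{j-1}\le365n_j+m/w_{j-1}$. With $K=366$, it follows that

$$n_jw_j\le K^{h-j}m\qquad(0\le j<h). \tag{3}$$

Put $L=L_0+5N$.

LEMMA 4. *Let $e$ be even. Consider a collection of vertices $\nu$, each with at least two children, whose heights have the same parity. Let each carry a set $\mathcal A_\nu$ of arcs, where the vertices carrying any one arc are disjoint. Let each $a\in\mathcal A_\nu$ mark some children of $\nu$ that contain tokens of $a$.*

*One can erase at most $L$ marks for each pair $(a,\nu)$ so that $a$ is defined on every child it still marks. This can be done so that, for each child $Q$, there is a largest $e$-tame set $Y_Q$ among the arcs still marking $Q$, and these sets satisfy:*

*(a) For every vertex $\nu'$, the union $Z_{\nu'}$ of the $Y_Q$, over $Q=\nu'$ and all ancestors $Q$ of $\nu'$, is $e$-tame on $\nu'$.*

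*(b) $\sum_Q|Y_Q|\le\Theta_e$.*

PROOF. Set $Y_Q=\emptyset$ at all other vertices. First erase the mark of $a$ on any child $Q$, of height $j$ say, that is exposed to a singular point of $a$ with respect to $E(j)$. This removes at most $5N$ marks for each pair.

Now proceed from the root downwards. On reaching a vertex $\nu$ of the collection, $Z_\nu$ is $e$-tame on $\nu$ by induction. We claim that its singular points are $20$-sparse on $\nu$.

Let $\zeta$ be a singular point of an arc of $Z_\nu$ belonging to $Y_Q$, and let $c\in\nu$ satisfy $|\zeta-c|<|\nu|$. By parity, the height $j$ of $Q$ exceeds that of $\nu$. Since the sets $E(\cdot)$ are nested, $E(j)$ lies in one fixed set that is $6$-sparse on $\nu$. As $Q$ is not exposed, some $y\in E(j)$ has $|\zeta-y|\le|\zeta-c|/2$. If $|\zeta-c|<|\nu|/2$, then $|y-c|<|\nu|$, so $|\zeta-c|$ lies in one of 18 fixed dyadic ranges. Two more ranges cover $[|\nu|/2,|\nu|)$. This proves the claim.

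Apply Lemma 2 to $Z_\nu$ and each $u\in\mathcal A_\nu$, and erase the at most $L_0$ exceptional marks. For each child $Q$ choose any largest $e$-tame set $Y_Q$ among the arcs still marking it. Tameness is a condition on pairs, so $Z_\nu\cup Y_Q$ is $e$-tame on $Q$. This proves (a).

For (b), assign to each pair $(a,Q)$ with $a\in Y_Q$ a block in $Q$ incident to $a$. Different pairs give different incidences. The arcs assigned to a block $B$ lie in $Z_B$, so they are $e$-tame on $B$. □

### 2.3. Analysis of the List Size

Put $\mu_0(k)=1$. For $1\le r\le2S$ put $\mu_r(1)=2^S$ and

$$\mu_r(k)=(L+2)^S\big(\mu_r(k-1)+L\big)+\big(\mu_{r-1}(k-1)+L\big)^{S+1}. \tag{4}$$

The multiplier of $\mu_r(k-1)$ is a constant. Induction on $r$ therefore gives $\mu_r(k)=2^{O(k)}$.

PROPOSITION 1. *There is an integer $C$ such that the following holds for all $k,h\ge1$, all $0\le r\le2S$ and all even $e\in[0,S]$. Consider a configuration with $n$ arcs, $m\le K^{A_k(h)}$ blocks and order $\sigma$, where $\sigma+S-e\le r$. If every arc has at least $\mu_r(k)$ incidences, then*

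$$n\le C^k(\Theta_e+K^hm).$$

PROOF. The claim is trivial if $e=S$ or $n\le1$. Assume otherwise, so that $\sigma\ge2$ and $r\ge1$. We use induction on $k$.

In any tree of runs of blocks, the *degree* of an arc at a vertex is the number of children containing its tokens. The arc *branches* there if its degree is at least two. Call an arc *deep* if it branches at $S$ or more ancestors of one of its incident blocks.

For a deep arc, record such a block and the heights of $S$ such ancestors. At each ancestor record a side, left or right, on which the arc has a token outside the child leading to the block. Two arcs cannot have the same record. They would have an alternation of length two in the block, and each of the $S$ ancestors would extend it by one. So a tree of height at most $18h$ has at most $m(36h)^S$ deep arcs. Choose

$$C\ge16+\max_{h\ge1}(36h)^S/K^h.$$

For $k=1$, use a binary tree, which needs height at most $18h$. An arc that is not deep has fewer than $2^S$ incidences. So all arcs are deep, and the claim follows.

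Let $k\ge2$. We may take $h$ minimal. Build the tree of §2.2 with $w_j=K^{A_k(j)}$ for $j\ge1$. Put

$$U=\mu_r(k-1)+L,\qquad V=\mu_{r-1}(k-1)+L.$$

Call a vertex *rich* for $a$ if $a$ has degree at least $L+3$ there or at a descendant. Consider the arcs that have a vertex $\nu$ of one of four types:

1. the degree at $\nu$ is at least $U$;
2. the degree at $\nu$ is at least $V$, and there is a token to the left of $\nu$;
3. the degree at $\nu$ is at least $V$, and there is a token to the right of $\nu$;
4. at least $V$ children of $\nu$ are rich.

Every arc that is not deep has such a vertex. Otherwise, at its highest branching vertex, fewer than $U$ children contain tokens and fewer than $V$ are rich. A child that is not rich holds at most $(L+2)^S$ tokens. A rich child holds at most $V^S$, because types 2 and 3 are absent. The total is below (4), a contradiction.

Assign each arc that is not deep to one such vertex. Divide these arcs into eight classes, by type and by the parity of the height. Fix a class, and let $\mathcal A_\nu$ consist of its arcs assigned to $\nu$.

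For types 1–3, mark the children containing tokens and apply Lemma 4 with $e$. For type 4, mark the rich children and apply it with $e+2$. At each $\nu$ the remaining marks define a configuration whose blocks are the children of $\nu$, with one of the old tokens designated for each mark. For types 2 and 3 its order is at most $\sigma-1$, since any alternation inside $\nu$ extends outside $\nu$.

The induction hypothesis therefore applies at $\nu$, with parameters $(r,e)$ for type 1, $(r-1,e)$ for types 2 and 3, and $(r-1,e+2)$ for type 4. If $\nu$ has height $j$, we may use $A_k(j-1)$ in place of $h$, because $A_k(j)=A_{k-1}(A_k(j-1))$. By (3), the terms involving the numbers of blocks add up to at most

$$Km+\sum_{j=1}^{h-1}n_jw_j\le2K^hm.$$

The class therefore has at most

$$C^{k-1}\Big(\sum_Q|Y_Q|+2K^hm\Big) \tag{5}$$

arcs. For types 1–3, Lemma 4(b) gives $\sum|Y_Q|\le\Theta_e$.

For type 4 we show that $\sum|Y_Q|\le2\Theta_e$. For each pair $(a,Q)$ with $a\in Y_Q$, choose a vertex $\nu'$, equal to $Q$ or below it, where $a$ has degree at least $L+3$. Put $a$ in a set $\mathcal A'_{\nu'}$. Let it mark the children of $\nu'$ that contain its tokens, except the first and the last.

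By Lemma 4(a), $\mathcal A'_{\nu'}$ is $(e+2)$-tame on $\nu'$. If two of its arcs mark the same child, both have tokens in $\nu'$ on each side of that child. Their difference has a zero on each side, so by (2) their contact number on the child is at most $e$. Thus all arcs marking a child form an $e$-tame set.

Apply Lemma 4 again, now with $e$, separately for each parity of the height of $\nu'$. Each pair $(a,\nu')$ keeps at least one mark. The largest tame sets contain all arcs with surviving marks. By Lemma 4(b) there are at most $2\Theta_e$ pairs, as claimed.

Adding (5) over the eight classes gives at most $16C^{k-1}(\Theta_e+K^hm)$. Adding the deep arcs completes the induction. □

We thus obtain:

THEOREM 1. *For every $q$ there is a constant $C_q$ such that the envelope of any $n$ arcs of degree at most $q$ has size at most $n2^{C_q\alpha(n)}$.*

PROOF. Take a sequence of tokens in which consecutive tokens belong to different arcs. A consecutive part of it that involves $g$ arcs has length at most $Sg^2$, because each ordered pair of arcs is adjacent at most $S/2$ times. In particular, we may assume $n\ge S$. Put

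$$k=\alpha(n),\qquad \mu=\mu_{2S}(k),\qquad J=2K^3C^k,\qquad g=2J\mu.$$

Cut the line at the endpoints of the arcs. In each part, group the tokens into consecutive runs that involve exactly $g$ arcs. At most one incomplete run remains in each part. Let $m$ be the number of complete runs.

If $m\ge1$, enclose these runs in blocks with disjoint closures that avoid the endpoints. This gives $gm$ incidences. Cut each arc into disjoint subarcs with $\mu$ incidences each, discarding any remainder. At least $gm/\mu-n=2Jm-n$ subarcs result, and their tokens remain tokens.

We have $m\le Sn^2\le K^n\le K^{A_k(3)}$. Proposition 1 with $e=0$, $r=2S$ and $h=3$ gives $2Jm-n\le Jm$. Hence $m\le n$. The sequence has length at most $(3n+1)Sg^2=n2^{O(\alpha(n))}$. □

COROLLARY 1. *Under Condition (A), $|\Omega(j)|\le n2^{O(\alpha(n))}$ for all $j\le n$.*

PROOF. In each interval of the list, choose a point that is neither an endpoint of an arc nor an isolated intersection of two arcs. Add $l\epsilon$ to $\varphi_l$, with $\epsilon>0$ small. The chosen points become tokens, and Theorem 1 applies. □

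## 3. Polynomial Difference Functions with Long Lists

We show how to reproduce any family of polynomials of even degree $d$ many times on an envelope of polynomials of degree $d+2$. Each of the new polynomials takes part in $2^k$ copies. Doing this for $d=2,4,\dots,2t$ gives the lower bound.

Fix an even $d\ge2$. The *top coefficient* of a polynomial of degree at most $d$ is its coefficient of degree $d$. A *frame* is a triple $(x_0,\theta,P)$, where $\theta\ne0$ and $P$ is a polynomial of degree less than $d$. The *view* of a function $f$ in this frame is

$$\xi\mapsto\theta^{-d}(f-P)(x_0+\theta\xi).$$

Taking views preserves pointwise order and top coefficients. Taking views in two frames in succession is the same as taking the view in one frame, their *composite*.

DEFINITION 4. A *$(\mu,W)$-host* of *targets* $g_1,\dots,g_m$ with *guard* $\gamma$ consists of a finite indexed family of polynomials, its *members*, and finitely many frames. The windows $\{x_0+\theta\xi:|\xi|\le W\}$ of the frames are disjoint. Each frame carries an $m$-tuple of distinct members. The *guard curve* of a frame is the function whose view in that frame is $\gamma$. We require:

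- (H1) Each member belongs to exactly $\mu$ tuples.
- (H2) In each frame, the view of the $j$th member of its tuple is within $1/W$ of $g_j$ on $[-W,W]$.
- (H3) In each frame, every member outside its tuple, and the guard curve of every other frame, has view at least $W$ on $[-W,W]$.

We always take $W\ge1$. A host for one value of $W$ is a host for all smaller values.

### 3.1. A Doubling Construction

We begin with an exact construction that ignores visibility.

LEMMA 5. *Let $q,m\ge0$. Let $g_1,\dots,g_m$ be polynomials of degree at most $q$, let $\pi_1,\dots,\pi_\mu$ be distinct reals, and let $W>0$. There are a finite indexed family of polynomials of degree at most $q$, and sites $x_i$ more than $W$ apart, with the following properties.*

*(a) Each site carries an $m$-tuple of members whose $j$th entry is $P_i(x)+g_j(x-x_i)$, where $\deg P_i<q$.*

*(b) Each member occurs in exactly $\mu$ tuples, always in the same position. Its sites are $a+s\pi_1,\dots,a+s\pi_\mu$, for some $a$ and some $s>0$ depending on the member.*

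*The number of sites depends only on $q,m,\mu$. For fixed $q$ it is a primitive recursive function of $m$ and $\mu$.*

PROOF. For $q=0$, take the constants $g_j$ as members, with $P_i=0$ and sites $s\pi_i$ for a large $s$. For $q>0$ and $m=0$, take one site, with $P_1=0$, and no members.

Otherwise start with an *inner* system for $(q,m-1)$, with sites $\xi_\ell$ and polynomials $P_\ell$, $1\le\ell\le F$. Let $c$ be the coefficient of $x^q$ in $g_m$. The $F$ polynomials

$$P_\ell(x)+g_m(x-\xi_\ell)-cx^q$$

have degree less than $q$. Take an *outer* system for them, with parameters $(q-1,F)$, widely spaced sites $x_i$ and polynomials $P_i^*$.

Add $cx^q$ to every outer member. For each $i$ and each inner member $f$, introduce the copy

$$f(x-x_i)+P_i^*(x)+c\big(x^q-(x-x_i)^q\big).$$

The new sites are the points $x_i+\xi_\ell$. The tuple there is the $i$th copy of the $\ell$th inner tuple, followed by the $\ell$th member of the $i$th outer tuple. Property (a) holds with the polynomial $P_\ell(x-x_i)+P_i^*(x)+c(x^q-(x-x_i)^q)$. The sites of each member are translates of its former sites, so (b) holds.

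The number of sites satisfies $T(q,m)=F\cdot T(q-1,F)$, where $F=T(q,m-1)$. This proves the last statement. □

LEMMA 6. *Let $p_1,\dots,p_F$ be polynomials of degree less than $d$, where $F\ge2$. Let $\gamma$ have degree $d$ and top coefficient $\tau>0$. For every $W$ there is a $(2,W)$-host of $p_1,\dots,p_F$ with guard $\gamma$. Its members have degree at most $d$ and distinct top coefficients below $\tau$. The numbers of members and frames depend only on $d$ and $F$, and for fixed $d$ are primitive recursive in $F$.*

PROOF. Increase $W$ so that

$$\gamma(\xi)-p_j(\xi)\ge\tau\xi^d/2\qquad(|\xi|\ge W,\ 1\le j\le F). \tag{6}$$

We will approximate the targets coefficientwise, as closely as desired. So we may assume that their coefficients $\beta_j$ of degree $d-1$ are distinct.

For $d=2$, take the members $p_j\big((x^2-D^2)/(2D)\big)$ and the two frames $(D,1,0)$ and $(-D,-1,0)$. The views are $p_j(\xi+\xi^2/(2D))$. All requirements hold for large $D$.

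Let $d\ge4$. We construct two kinds of frames.

*Frames at the sites.* Apply Lemma 5 with $q=d-1$, targets $p_j$, pattern $\pi_j=-\beta_j$, and spacing above $2W$. Call its members *bundles*. Add small multiples of $x^{d-1}$ so that the bundles $b$ have distinct nonzero coefficients $\sigma_b$ of degree $d-1$.

For a large $\Gamma$, put $\Lambda_i(x)=\Gamma(x_i^2-2x_ix)$. For each bundle $b$ and each of its sites $x_i$, form the polynomial $b+\Lambda_i$. Give site $i$ the frame $(x_i,1,P_i+\Lambda_i)$, and the tuple of polynomials formed at that site. Their views approximate the $p_j$. For $i'\ne i$,

$$\Lambda_{i'}-\Lambda_i=\Gamma\big((x-x_{i'})^2-(x-x_i)^2\big)$$

is positive on the window of $i$. Fix $\Gamma$ so large that all other polynomials have views above $2W$ there.

Let $x_{i(b,j)}=a_b-s_b\beta_j$ be the sites of $b$. The corresponding polynomials are

$$\tilde b(x)+u_b\beta_jx+\omega_{b,j}, \tag{7}$$

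where $\tilde b=b-2\Gamma a_bx$, $u_b=2\Gamma s_b$ and $\omega_{b,j}=\Gamma x_{i(b,j)}^2$.

*Frames for the bundles.* For a small $\epsilon>0$ put

$$x_b=-\frac1{\epsilon\sigma_b},\qquad \theta_b=-\frac{u_b}{x_b^{d-2}},\qquad R_b(x)=\tilde b(x)+\frac{\epsilon\sigma_b^2}2x^d .$$

The members of the host are

$$f_{b,j}(x)=R_b(x)+\frac x{x_b}\,\theta_b^d\,p_j\Big(\frac{x-x_b}{\theta_b}\Big)+\omega_{b,j}\Big(1-\frac x{x_b}\Big)^d. \tag{8}$$

The term of degree $d-1$ in $p_j$ contributes $u_b\beta_jx(1-x/x_b)^{d-1}$ to (8). Its other terms contribute coefficients that tend to zero with $\epsilon$. So (8) tends coefficientwise to (7). The frames at the sites therefore keep their properties, and the top coefficients tend to zero.

Give bundle $b$ the tuple $(f_{b,1},\dots,f_{b,F})$ and the frame

$$\big(x_b,\ \theta_b,\ R_b-\tfrac12\epsilon\sigma_b^2(x-x_b)^d\big).$$

For small $\epsilon$ all windows are disjoint. The view of $f_{b,j}$ in this frame is

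$$\Big(1+\frac{\theta_b\xi}{x_b}\Big)p_j(\xi)+\Big(\frac{\epsilon\sigma_b^2}2+\frac{\omega_{b,j}}{x_b^d}\Big)\xi^d,$$

which tends coefficientwise to $p_j$.

On the window of $b$ we have $1/x=-\epsilon\sigma_b+O(\epsilon^2)$. For $b'\ne b$ it follows that

$$R_{b'}(x)-R_b(x)=x^d\Big(\frac\epsilon2(\sigma_{b'}-\sigma_b)^2+O(\epsilon^2)\Big).$$

This is positive and of order $\epsilon^{1-d}$. The last two terms of (8) are only $O(1/\epsilon)$ there. Since $d\ge4$ and $\theta_b\to0$, the views of all $f_{b',j}$ tend to $+\infty$.

*The guard.* By (6) and the coefficientwise approximation, the guard curve of a frame lies above each member of its tuple outside its window. Two tuples share at most one member, and $F\ge2$. So the first contains a member that is not in the second. The bound (H3) for that member implies (H3) for the guard curve.

All inequalities required in (H2) and (H3) hold with room to spare, so a last small perturbation makes the top coefficients distinct. If Lemma 5 supplied $T$ sites, there are $FT$ members and $2T$ frames. □

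### 3.2. Repeated Doubling

PROPOSITION 2. *Let $k\ge0$ and $m\ge1$. Let $g_1,\dots,g_m,\gamma$ have degree at most $d$ and strictly increasing top coefficients. For every $W$ there is a $(2^k,W)$-host of $g_1,\dots,g_m$ with guard $\gamma$, whose members have degree $d+2$ and positive leading coefficients. It has at most $A_{k+r}(2m+k+1)$ frames, where $r$ depends only on $d$.*

PROOF. We may assume $g_m=0$. To see this, take a host for the targets and guard with $g_m$ subtracted, and with a larger $W$. Let $c$ be the top coefficient of $g_m$. Add $cx^d$ to all members, and add $cx^d-\theta^dg_m((x-x_0)/\theta)$ to the polynomial of each frame. Every view then increases by $g_m$.

With $g_m=0$, the guard has a positive top coefficient. We use induction on $k$, and for fixed $k$ on $m$. For $k=0$, take one frame $(0,1,0)$ and the members $g_j+\epsilon x^{d+2}$. For $m=1$, take $2^k$ widely spaced frames $(x_i,1,0)$ and the single member $\epsilon x^{d+2}$. In both cases a small $\epsilon>0$ suffices.

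Now let $k\ge1$ and $m\ge2$.

*Step 1.* Take an *inner* $(2^k,2W)$-host of $g_1,\dots,g_{m-1}$, whose guard is the constant $\min\{0,\min\gamma\}$. Let $\phi_1,\dots,\phi_F$ be its frames, so that $F\ge2$. Let $p_\ell$ and $\gamma_\ell$ be the functions whose views in $\phi_\ell$ are $0$ and $\gamma$. Both have view at least $2W$ in every other inner frame, and $\deg p_\ell<d$.

Choose a polynomial $\gamma_0$ of degree $d$, with positive top coefficient, that lies everywhere below all inner members and all $\gamma_\ell$. A small multiple of $x^d$, less a large constant, will do.

*Step 2.* We build a $(2^k,W')$-host of $p_1,\dots,p_F$ with guard $\gamma_0$, for any prescribed $W'$. Start with the $(2,2W')$-host of Lemma 6. The top coefficients of its members are distinct and smaller than that of its guard curves. So there is a polynomial $\gamma_1$, of degree at most $d$ and with an intermediate top coefficient, that lies below all those guard curves.

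By induction, take a $(2^{k-1},W'')$-host of these members with guard $\gamma_1$. Compose each of its frames with each frame from Lemma 6, and form the corresponding tuples. Every member now lies in $2^k$ tuples. For large $W''$, (H2) and (H3) follow from the same properties of the two hosts. For guard curves that arise from different frames of the second host, we use that they lie above the corresponding $\gamma_1$-guard curves. Call the result the *outer* host.

*Step 3.* For every outer frame $\psi$ and inner member $f$, add the polynomial whose view in $\psi$ is $f$. It has degree $d+2$ and a positive leading coefficient. Use as frames the composites of $\psi$ with the $\phi_\ell$. The tuple of such a frame is the copy of the $\ell$th inner tuple, followed by the $\ell$th member of the tuple of $\psi$. Then (H1) holds.

Take $W'$ large compared with the inner host. The new windows are disjoint, and in the composite of $\psi$ and $\phi_\ell$ we have the following.

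- Copies made for $\psi$, and the other new guard curves belonging to $\psi$, have their views from Step 1.
- The $\ell$th member of the tuple of $\psi$ has view within $1/W$ of zero.
- Every other member of that tuple has nearly the view of some $p_{\ell'}$ with $\ell'\ne\ell$. Its view is thus at least $W$.
- Copies and new guard curves belonging to another outer frame lie above the $\gamma_0$-guard curve of that frame. Like the remaining outer members, they have view at least $W'$ in $\psi$, and hence at least $W$ in the composite.

This proves (H2) and (H3).

*Size.* Let $\Phi(F)\ge F$ be an increasing primitive recursive bound on the number of members in Lemma 6, and on $F$ times its number of frames. Every primitive recursive function is bounded by some $A_r$ on arguments at least 3. Choose $r\ge2$ with $4\Phi(F)\le A_r(F)$ for $F\ge3$.

The bound on the number of frames is clear in the two base cases. In the induction step put $B=A_{k+r-1}$, $\bar F=A_{k+r}(2m+k-1)$ and $\bar\Phi=\Phi(\bar F)$. Then $\bar F\ge\max\{F,k,3\}$. Since $B(j+1)\ge2B(j)$, the number of frames is at most

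$$\bar\Phi\,B(2\bar\Phi+k)\le B(4\bar\Phi)\le B(B(\bar F))=A_{k+r}(2m+k+1).\qquad\square$$

We conclude:

THEOREM 2. *For every $t\ge1$ there is a constant $c_t>0$ such that, for every $n$, some $n$ polynomials of degree $2t+2$ have an envelope of size at least $c_t\,n2^{t\alpha(n)}$.*

PROOF. Fix $k\ge1$. A *switch* in an increasing sequence of tokens is a consecutive pair belonging to different polynomials. The family $\{0,x^2-1\}$ has two members and two switches.

Suppose that $m$ polynomials of degree at most $2i$ have at least $2^{(i-1)k}m$ switches. Perturb them so that their top coefficients are distinct. Apply Proposition 2 with $d=2i$, any admissible guard, and a large $W$. Each window reproduces all the switches. If there are $T$ frames, there are $m'=mT/2^k$ members and at least $2^{(i-1)k}mT=2^{ik}m'$ switches.

After $t$ rounds we have $n_k$ polynomials of degree $2t+2$ with at least $2^{tk}n_k$ switches. To bound $n_k$, let $r$ serve for all even $d\le2t$. If $m\le A_j(3)$ and $j\ge k+r$, then

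$$m'\le mA_j(2m+k+1)\le A_j(4A_j(3))\le A_j(A_j(5))\le A_{j+1}(5)\le A_{j+3}(3).$$

Hence $n_k\le A_{k+r+3t}(3)$.

Given $n$, take $k=\alpha(n)-r-3t-1$. If $k\ge1$, then $n_k\le n$. The members tend to $+\infty$ in both directions, so $\lfloor n/n_k\rfloor$ distant translates of the family keep their tokens. Add high enough polynomials to reach $n$ in all. The envelope has at least $2^{tk}n/2$ switches. If $k<1$, then $\alpha(n)$ is bounded in terms of $t$, and $n$ distant translates of $x^{2t+2}$ suffice. □

## 4. Dynamic Lot-sizing Models with Algebraic Order Costs

Consider the model without backlogging of Federgruen and Tzur (1995, §3.2). Let

- $D(l)$ be the cumulative demand of periods $1,\dots,l$;
- $c_l(\cdot)$ be the concave nondecreasing order cost of period $l$, with $c_l(0)=0$;
- $h_l$ be the holding cost rate of period $l$;
- $F(l)$ be the least cost of periods $1,\dots,l$.

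The indicator is cumulative demand. The list $\Omega(j)$ describes, for $x>D(j)$, the lower envelope of

$$F(l)+c_{l+1}(x-D(l))+\sum_{i=l+1}^jh_i\,(x-D(i)),\qquad 0\le l\le j. \tag{9}$$

COROLLARY 2. *Consider $n$-period models with linear holding costs and no backlogging.*

*(a) If each order cost consists of a bounded number of arcs of bounded degree, every list has length at most $n2^{O(\alpha(n))}$.*

*(b) For each $t\ge1$ there are instances with positive demands and a list of length at least $c'_t\,n2^{t\alpha(n)}$, where $c'_t>0$. In these instances each order cost is a polynomial of degree at most $2t+2$ on $(0,1]$ and is linear beyond.*

PROOF. The functions (9) satisfy Condition (A), so (a) follows as in Corollary 1.

For (b), let $n\ge2$ and take $f_1,\dots,f_{n-1}$ from Theorem 2. Rescale so that their chosen tokens lie in $(1/2,1)$. Put $c_1(x)=10\Gamma x$ and

$$c_{l+1}(x)=\Gamma(1+3x-x^2)+f_l(x)\qquad(0<x\le1),$$

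extended by the tangent at $1$. For large $\Gamma$ these costs are concave and increasing, and $c_1$ exceeds all the others on $[1/2,1]$.

Let all demands and holding rates equal $\epsilon$. Ordering everything in period 1 shows that $F(l)\to0$ as $\epsilon\to0$. So (9) tends to $c_{l+1}(x)$ at each chosen token. For small $\epsilon$ the minimizers there are those of the $f_l$, and $\Omega(n-1)$ has the stated length. □

Part (a) covers piecewise polynomial and rational order costs, as well as a fixed charge plus a fixed rational power of the order size. For a bounded number of roots, an iteration of GENFOR takes time proportional to the length of its list, apart from root computations. In these models it therefore performs $n^22^{O(\alpha(n))}$ elementary operations in addition to its root computations.

## 5. Additional Examples

In the modified edit distance problem with gap cost $g$, the candidate predecessors have costs of the form $\text{const}+g(x-l)$, up to a common term (Federgruen and Tzur 1995, §5.2). If $g$ consists of a bounded number of arcs of bounded degree, the list again has length at most $n2^{O(\alpha(n))}$. Neither convexity nor concavity is needed.

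Theorem 1 also applies to the moving points of Atallah (1985). Let $n$ points move in a space of fixed dimension, with coordinates that are arcs of bounded degree in time. Each squared distance consists of boundedly many arcs of bounded degree. With ties broken by a fixed rule, the nearest neighbor of one point therefore changes at most $n2^{O(\alpha(n))}$ times. The closest pair changes at most $n^22^{O(\alpha(n))}$ times.

## Appendix. Changing the Center of a Chain

We prove Lemma 1 by reducing it to Descartes' rule of signs. The first step is a factorization in the spirit of the preparation theorems of Lion and Rolin (1997) and Binyamini and Novikov (2019).

We use the standard fact that the connected components of a semialgebraic set of bounded complexity are bounded in number and have bounded complexity (Basu et al. 2006).

LEMMA 7. *The constant $N$ can be chosen so that the following holds. Let $r<|x-c|<r'$ be clean for $a,b$, with $r'\ge2^pr$, and let $f=a-b\not\equiv0$. Then*

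$$f=s^jP(s^{1/p})e^{h(s)},\qquad h(s)=\sum_{i\in\mathbb Z/p,\ i\ne0}h_is^i .$$

*Here $P$ is a real polynomial of degree at most $N$, $j\in\mathbb Z/p$ and $|j|\le N$. The $h_i$ are real, with $|h_i|\le Nr'^{-i}$ for $i>0$ and $|h_i|\le Nr^{-i}$ for $i<0$.*

*If the whole disk $|x-c|<r'$ has no singular points, then $f=P(s)e^{h(s)}$ instead, where $h$ is a power series without constant term and the same bounds hold.*

PROOF. In the variable $t=s^{1/p}$, each arc extends holomorphically to an annulus $r_1<|t|<r_2$, where $r_2\ge2r_1$. The graph of the extension is a connected component of a semialgebraic set of bounded complexity. So $f$ is semialgebraic of bounded complexity. It is also algebraic of bounded degree, so its zeros are bounded in number, counted with multiplicity.

Divide $f$ by the real monic polynomial with these zeros, and call the quotient $U$. On any circle about the origin and on any ray from it, the set where $U$ is real has boundedly many components. Hence a continuous argument of $U$ has bounded oscillation on each of them.

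The winding number of $U$ is thus bounded. We may write $U$ as a real constant times a bounded power of $t$ times $e^h$, where $h=\sum_{n\ne0}g_nt^n$ has real coefficients. Then $|\operatorname{Im}h|$ is bounded on the annulus by a constant $B$ depending only on $q$.

The Fourier coefficients of $\operatorname{Im}h$ give $|g_n\rho^n-g_{-n}\rho^{-n}|\le2B$ for $r_1<\rho<r_2$ and $n\ge1$. Letting $\rho$ tend to each end gives $|g_n|r_2^n\le4B$ and $|g_{-n}|r_1^{-n}\le4B$. For a disk, argue in the same way with $t=s$. □

For a series $U=\sum u_is^i$, define its *norm on* $[\rho,\rho']$ as $\|U\|=\sum|u_i|\max\{\rho^i,\rho'^i\}$. This norm is submultiplicative.

LEMMA 8. *For each $\epsilon\in(0,1)$ there is a $\kappa>0$, depending only on $\epsilon$ and $N$, with the following property. Let $F=\sum w_js^j$ converge absolutely on $[\rho/4,4\rho']$. Let $k\in[-2N,2N]$ be $\epsilon$-significant for $F$ on $[\rho,\rho']$. Suppose that $\|U-1\|\le\kappa$ and $\|V-1\|\le\kappa$ on $[\rho/2,2\rho']$. Then $k$ is $2\epsilon$-significant for $U(s)F(sV(s))$ on $[\rho/2,2\rho']$, and its coefficient has the sign of $w_k$.*

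PROOF. For small $\kappa$ and all $j$,

$$\|UV^j-1\|\le(1+\kappa)e^{2\kappa|j|}-1\le\frac\epsilon8\,2^{|j-k|}.$$

Give the exponent $k+i$ the weight

$$\omega(i)=\min\{(\rho/2)^i,(2\rho')^i\}=2^{-|i|}\min\{\rho^i,\rho'^i\}.$$

Then $\omega(i+i')\le\omega(i)\max\{(\rho/2)^{i'},(2\rho')^{i'}\}$. The change in the series is $\sum_jw_js^j(UV^j-1)$. The weighted sum of the absolute values of its coefficients is therefore at most

$$\sum_j|w_j|\,\omega(j-k)\,\|UV^j-1\|\le\frac\epsilon8(1+\epsilon)|w_k|\le\frac\epsilon4|w_k|.$$

Both claims follow. □

For a polynomial $P=\sum w_js^j$ of degree at most $N$, let $\operatorname{var}(P;I)$ be the number of sign changes in its Bernstein coefficients of degree $N$ on $I=(y,z)$. We use the following classical properties (see Basu et al. 2006, Chapter 10):

- It is invariant under affine changes of variable.
- It is at least the number of zeros of $P$ in $I$.
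- It is even if $P(y)P(z)>0$.
- It is at least the sum of its values on disjoint open subintervals of $I$.

LEMMA 9. *Let $0<y<z$.*

*(a) If $P$ has $d+1$ exponents with alternating signs that are $2\eta$-significant on $[y,z]$, then $\operatorname{var}(P;(y,z))\ge d$.*

*(b) For each $\epsilon\in(0,1)$ there is a $B$, depending only on $\epsilon$ and $N$, with the following property. If $\operatorname{var}(P;(y,z))\ge d\ge1$, then $P$ has $d+1$ exponents with alternating signs that are $\epsilon$-significant on $[y/B,Bz]$.*

PROOF. The $k$th Bernstein coefficient is $\sum_jw_je_{kj}$. Here $e_{kj}$ is the average product of $j$ entries of a list with $N-k$ copies of $y$ and $k$ copies of $z$. If $m_{kj}$ is the largest such product, then $2^{-N}m_{kj}\le e_{kj}\le m_{kj}$.

(a) For a significant $k$, inequality (1) reads $\sum_{j\ne k}|w_j|m_{kj}\le2\eta|w_k|m_{kk}$. Since $2\eta<2^{-N}$, the $k$th Bernstein coefficient has the sign of $w_k$.

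(b) Pass to the larger interval with endpoints $y'=y/\theta^{N+1}$ and $z'=\theta z$, where $\theta\ge1$. For $j<j'$, the ratio $m_{kj'}/m_{kj}$ now equals $y'^az'^b$ with $a,b\ge0$ and $a+b=j'-j$. It is a constant times a nonzero integer power of $\theta$.

Put $\Lambda=N2^N/\epsilon$. Among the values $\theta=\Lambda^{3i}$, $0\le i\le(N+1)^3$, there is one such that, for every $k$, any two nonzero terms $|w_j|m_{kj}$ differ by a factor above $\Lambda$. Let $j(k)$ index the largest term.

The $k$th Bernstein coefficient then has the sign of $w_{j(k)}$. The exponent $j(k)$ is $\epsilon$-significant on $[y',z']$, because $y'^{\,j'-j}\le m_{kj'}/m_{kj}\le z'^{\,j'-j}$. These ratios are nondecreasing in $k$, so $j(k)$ is nondecreasing. The Bernstein coefficients have at least $d$ sign changes, and these supply the required exponents. □

PROOF OF LEMMA 1. We take $M$ large depending on $N$ and $p$, and then $H$ large depending also on $M$. Normalize the given coordinate to be $x$, with center $0$. Factor $f=a-b$ by Lemma 7, using the disk form when it applies. Let $t$ be the variable of $P$, so that $t=x$ or $t=x^{1/p}$. Intervals are transferred to this variable when we evaluate $\operatorname{var}$.

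Consider a chain of length $d$ with segment in $I$. Let it have center $c$, coordinate $s=\varepsilon(x-c)$ with $\varepsilon=\pm1$, and radii $\rho<\rho'$. Since its segment lies in $(y,z)$,

$$M\rho'\le2z,\qquad |c|\le2z,\qquad c\ge y-\rho/M. \tag{10}$$

We claim that $\operatorname{var}(P;\cdot)\ge d$ on an interval whose closure lies in this segment. If the disk $|x|<r'$ contains a singular point $\zeta$, then $|\zeta|\le r$, and $\zeta$ lies outside the annulus of the chain. There are thus three cases.

*Case 1: the disk has no singular points.* The expansion of $f$ about $c$ is its Taylor series. On $|x|\le10z$, the function $h$ tends uniformly to zero as $H$ grows. By Cauchy's estimates, $e^{-h}-1$, as a series in $s$, has arbitrarily small norm on $[\rho/2,2\rho']$. Apply Lemma 8 to $P=e^{-h}f$, with $V=1$. Lemma 9(a) then proves the claim.

*Case 2: $|\zeta-c|\le\rho/M$.* Then $|c|\le r+\rho/M$, and (10) gives $Hr\le r+2\rho/M$. Hence $|c|\le2\rho/M$. Since the segment is positive, $\varepsilon=1$.

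Thus $s=xV(x)$ with $V=1-c/x$, and $\|V-1\|\le4/M$ on $[\rho/2,2\rho']$. This interval of $x$ lies inside the segment, and so inside $I$. Hence $\|e^{-h}-1\|$ is small on it. By Lemma 8, the exponents of the chain are $2\eta$-significant there for $x^jP(x^{1/p})$, with the same signs. Divide by $x^j$ and apply Lemma 9(a) in the variable $t$.

*Case 3: $|\zeta-c|\ge M\rho'$.* Then $|c|\ge M\rho'-r$. We first show that $c\ge\max\{y,M\rho'\}/2$.

- If $\rho/M<y/2$, then (10) gives $c\ge y/2\ge r$, and so $2c\ge M\rho'$.
- Otherwise $r\le M\rho'/2$, so $|c|\ge M\rho'/2$. As $c>-\rho/M$, we obtain $c\ge M\rho'/2\ge y/2$.

The disk $|x-c|\le c/2$ therefore lies in the region $y/4\le|x|\le3z$, which has no singular points and on which $h$ is small. So the expansion about $c$ is again a Taylor series. Introduce the variable

$$\sigma=\varepsilon p\,c^{1-1/p}\big(t-c^{1/p}\big),$$

which is affine in $t$. Then $x=c\,(1+\varepsilon\sigma/(pc))^p$, so $s=\sigma V(\sigma)$ with $V(0)=1$. Let $U(\sigma)$ be $x^{-j}e^{-h}$ divided by its value at $c$.

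Both $U$ and $V$ are holomorphic on $|\sigma|\le c/4$, and are bounded there in terms of $N$ and $p$. Hence $\|U-1\|$ and $\|V-1\|$ are $O(\rho'/c)=O(1/M)$ on $[\rho/2,2\rho']$. Up to a constant factor, $Uf$ is $P$ written in the variable $\sigma$. The interval $\rho/2\le\sigma\le2\rho'$ lies inside the segment. Lemmas 8 and 9(a) prove the claim.

The zeros of $f$ in $I$ correspond to zeros of $P$. The claim and the properties of $\operatorname{var}$ give

$$\operatorname{var}(P;I)\ge v(a,b;I)>e.$$

Since $f$ is positive at both ends of $I$, this count is even. It is therefore at least $e+2$.

Lemma 9(b) now gives $e+3$ exponents of $P$ with alternating signs. In the variable $x$ they are $(\eta/6)$-significant on $[y/B',B'z]$, where $B'$ does not depend on $H$. For large $H$, the norm of $e^h-1$ on $[y/(2B'),2B'z]$ is as small as we please. By Lemma 8 the exponents are $(\eta/3)$-significant on that interval after multiplication by $e^h$. Multiplication by $x^j$ shifts them, and they remain in $[-2N,2N]$. Taking $H\ge2B'$ completes the proof. □
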